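\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\pf}{\noindent\textbf{Proof}\quad}

\begin{document}

\title{Linear Degree Conditions Characterize Minimal Perfect Critical Sets of Undirected Graphs Exactly up to Six Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\textbf{abstract}
A minimal perfect critical set (MPCS) is a minimal support of a Laplacian eigenvector, and a leader set controls a connected unweighted graph exactly when it meets every MPCS. We determine for which $k$ the MPCS with $k$ vertices can be recognized, in graphs of arbitrary order, from adjacency and linear counting conditions. For $k\le 6$, finitely many local patterns with linear degree equations suffice, and for $k=4$ we give the characterization explicitly. For every $k\ge 7$, there is no characterization, even in monadic second-order logic with linear constraints on cardinalities. When $k$ is unrestricted, every Diophantine equation is encoded by the condition for some set to be an MPCS. It follows that no algorithm decides whether a given local pattern belongs to an MPCS of some graph, or whether a given network is controllable under every duplication of its leaders.

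\textbf{keyword}
Controllability; undirected graph; minimal perfect critical set; graphical characterization; minimum leader selection; Hilbert's tenth problem

\section{Introduction}

A long-standing aim in the study of leader-follower networks is to see from the graph where leaders are needed. Two vertices with the same neighbors, for example, cannot both be followers. It is natural to list all such obstructions with two vertices, then three, then four, and so on, since a minimum leader set is a smallest set meeting all of them. This paper determines how far the listing can be carried.

\subsection{Literature Review}

Tanner \cite{Tanner} formulated the controllability problem for Laplacian leader-follower systems. Symmetries and (almost) equitable partitions give necessary conditions for controllability \cite{Rahmani,Aguilar}, and zero forcing gives a sufficient one \cite{Monshizadeh}. The exact criterion is algebraic and concerns the zero entries of eigenvectors \cite{JiWang}.

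Two lines of work try to turn this criterion into a graphical one, size by size. The first uses controllability destructive nodes \cite{JiChenYu,JiYu}. These papers characterize double and triple destructive nodes, give a design method for quadruple ones, and treat graphs with five vertices completely. Graphs with six vertices were analyzed in \cite{JiLinCao}, where the rapid growth in complexity is emphasized. There, five and six are the orders of the whole graph.

The second line uses minimal perfect critical sets (MPCS), introduced by Dai, Yu and Xie \cite{DaiYuXie} and developed by Dai \cite{Dai,DaiDistant}. An MPCS with two vertices is a pair of twins, and no MPCS has three vertices. Further MPCS are known for paths and for certain trees. The case of $k\ge4$ vertices is raised in \cite{DaiYuXie}, and \cite{Dai} closes by asking for the characteristics of MPCS in a general network.

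Some limits are already known. Controllability of paths and cycles involves prime factors of their lengths \cite{Parlangeli}, and minimal controllability of general linear systems is NP-hard \cite{Olshevsky}. Neither fact says whether the obstructions of one fixed size have a graphical description.

We answer this question for every size $k$, with no bound on the order of the graph. Section \ref{sec:graphical} gives a narrow and a wide meaning to ``graphical characterization'' and settles $k=4$ explicitly. Section \ref{sec:threshold} contains the main result, Theorem \ref{thm:main}: a characterization in the narrow sense exists for $k\le6$, and none in the wide sense exists for $k\ge7$. For $k=5,6$ we prove that the list of rules is finite, but we do not tabulate it. Section \ref{sec:large} finds a second threshold, in the subgraph induced by the set. If its components have at most two vertices, a characterization exists for every $k$. Components with three vertices already encode all Diophantine equations, which gives the undecidability results and affects the minimum number of leaders itself. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes.

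\subsection{Notations and Preliminary Results}

Throughout, $G=(V,E)$ is a finite, connected, simple, unweighted graph with Laplacian $L(G)$, and $S$ is a nonempty proper subset of $V$. We write $\overline S=V\setminus S$, $G[S]$ for the induced subgraph, $N_S(v)$ for the set of neighbors of $v$ in $S$, and $\deg v$ for the degree in $G$. The indicator vector of a set $T$ is $\one_T$, and $y(T)=\sum_{i\in T}y_i$. We put $\N=\{0,1,2,\dots\}$. The \emph{equation at $v$} is the row
\[
(\deg v-\lambda)\,y_v=\sum_{u:\,uv\in E}y_u
\]
of $L(G)y=\lambda y$.

If $F$ is the follower set, the followers obey $\dot x=-L_{F\to F}\,x-L_{F\to\overline F}\,u$, where the two matrices are the indicated blocks of $L(G)$ and $u$ holds the states of the leaders.

\begin{proposition}[\cite{JiWang}; see also {\cite[Proposition 1]{Dai}}]\label{prop:pbh}
$G$ is controllable under the leader set $\overline F$ if and only if no eigenvector of $L(G)$ vanishes on $\overline F$.
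\end{proposition}

Following \cite{Dai}, $S$ is a \emph{critical set} (CS) if some eigenvector, called an \emph{inducing eigenvector}, vanishes on $\overline S$. It is a \emph{perfect} critical set if it is exactly the support of an eigenvector, and an MPCS if it is minimal with this property. The MPCS are thus the inclusion-minimal CS. By Proposition \ref{prop:pbh}, $S$ is a CS exactly when the network with follower set $S$ is uncontrollable. The minimum number of leaders is denoted by $n_l(G)$.

Two vertices are \emph{twins} if every other vertex is adjacent to both or to neither.

\begin{proposition}[\cite{DaiYuXie,Dai}]\label{prop:small}
A set with at most three vertices is an MPCS if and only if it is a pair of twins.
\end{proposition}

We use two results from logic. First, a subset of $\N$ that is definable in Presburger arithmetic, the first-order theory of $(\N,+)$, is ultimately periodic \cite{Ginsburg}. The second is the Davis--Putnam--Robinson--Matiyasevich theorem.

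\begin{proposition}[see \cite{Davis}]\label{prop:dprm}
For every recursively enumerable set $K$ of positive integers there is a polynomial $P\in\Z[x_1,\dots,x_n]$ such that $K$ is the set of first coordinates of the zeros of $P$ in positive integers. No algorithm decides whether a given integer polynomial has a zero in positive integers.
\end{proposition}

\section{Graphical Characterization of Critical Sets}\label{sec:graphical}

\subsection{Patterns and Degree Rules}

\begin{definition}\label{def:pattern}
(\textbf{pattern}) A trace of $S$ is a nonempty set $N_S(v)$ with $v\in\overline S$. The multiplicity $m_T$ of a trace $T$ is the number of $v\in\overline S$ with $N_S(v)=T$. The pattern of $S$ is the pair $(H,\mathcal T)$, where $H=G[S]$ and $\mathcal T$ is the set of traces. We call $G$ a realization of this pattern. The vector of outer degrees is
\[
d=\sum_{T\in\mathcal T}m_T\one_T,\qquad\text{that is,}\qquad d_i=|N_{\overline S}(i)|\quad(i\in S).
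\]
\end{definition}

With a pattern we associate
\[
U=\spn\big(\{\one_S\}\cup\{\one_T:T\in\mathcal T\}\big),\qquad W=U^{\perp}\subset\R^S,\qquad M(d)=L(H)+\diag(d).
\]
Note that $d\in U$. We write $\one$ for $\one_S$.

\begin{lemma}\label{lem:local}
A nonzero vector $y\in\R^S$, extended by zero, is an eigenvector of $L(G)$ with eigenvalue $\lambda$ if and only if $y\in W$ and $M(d)y=\lambda y$.
\end{lemma}

\pf The equations at the vertices of $S$ say that $M(d)y=\lambda y$. Those at the vertices of $\overline S$ say that $y(T)=0$ for all $T\in\mathcal T$. An eigenvector with a zero entry is not constant. Since $G$ is connected, its eigenvalue is nonzero, so it is orthogonal to the constant vector and $y(S)=0$. \qed

\medskip
The narrow meaning of a graphical characterization is a finite list of rules of the following kind.

\begin{definition}\label{def:rule}
(\textbf{degree rule}) A degree rule of size $k$ consists of a pattern on $\{1,\dots,k\}$ and a finite system of linear equations in $d_1,\dots,d_k$ with integer coefficients, not necessarily homogeneous. A set $S$ satisfies the rule if, for some numbering of its vertices, it has this pattern and its outer degrees solve the system.
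\end{definition}

\subsection{Counting Formulas}

For an impossibility result, a much wider class of criteria should be allowed.

\begin{definition}\label{def:formula}
(\textbf{counting formula}) A counting formula is a formula about $(G,S)$ built from the statements $u=v$, $uv\in E$, $v\in X$, and linear equations and inequalities with integer coefficients in the cardinalities of vertex sets. It may use Boolean connectives and quantifiers over vertices and over vertex sets.
\end{definition}

This is monadic second-order logic with linear cardinality constraints. Every degree rule is a counting formula. For fixed $|S|$, so are the following statements:
\begin{itemize}
\item $S$ contains twins;
\item some nontrivial automorphism fixes every vertex of $\overline S$;
\item some (almost) equitable partition has a nontrivial cell and has all vertices of $\overline S$ as singleton cells;
\item $\overline S$ is a zero forcing set, that is, every nonempty $X\subset S$ has a vertex $v\notin X$ with $|N_X(v)|=1$.
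\end{itemize}
For the second and third statements, take a disjunction over the permutations or partitions of $S$.

The next lemma is the classical counting argument of Feferman and Vaught \cite{Feferman}.

\begin{lemma}\label{lem:presburger}
Fix a graph, a vertex set $S$ and subsets $T_1,\dots,T_r\subset S$. For $m\in\N^r$, let $G(m)$ be obtained by adding $m_i$ new vertices with neighborhood $T_i$ for each $i$. For every counting formula, the set of $m$ such that $(G(m),S)$ satisfies it is definable in Presburger arithmetic.
\end{lemma}

\pf Divide the vertices into finitely many classes: one singleton for each old vertex, and the $r$ classes of new vertices. Adjacency depends only on the classes, and $S$ is a union of classes. Regard vertex variables as one-element sets. For set variables $X_1,\dots,X_q$, record the size of the intersection of each class with each of the $2^q$ Venn regions.

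We claim that every formula is equivalent to a Presburger formula in the recorded numbers. This is clear for atomic statements and is preserved by Boolean connectives. Choosing one more set amounts to splitting each recorded number into two nonnegative summands, so it is preserved by quantifiers as well. The case $q=0$ is the lemma. \qed

\subsection{Minimal Perfect Critical 4 Set}

If a set of four vertices is split into two pairs, let $\delta_i$ be the number of neighbors of $i$ in the pair that does not contain $i$.

\begin{theorem}\label{thm:four}
Let $|S|=4$. Then $S$ is an MPCS if and only if it contains no twins and can be split into two pairs so that one of the following holds.
\begin{enumerate}
\item[(i)] Exchanging the vertices within both pairs, and fixing $\overline S$, is an automorphism of $G$.
\item[(ii)] Every vertex of $\overline S$ has equally many neighbors in the two pairs, and $d_i+2\delta_i$ is the same for all $i\in S$.
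\end{enumerate}
\end{theorem}

Both conditions are familiar sources of eigenvectors; see \cite{Rahmani} for (i) and \cite{Caputo} for eigenvectors with entries $0,\pm1$. The point is that there is no other source.

\medskip
\pf $(\Leftarrow)$ Under (i), the vectors negated by the automorphism form a nonzero invariant subspace of $L(G)$, and they vanish on $\overline S$. By Lemma \ref{lem:local}, (ii) says exactly that the vector equal to $1$ on one pair and $-1$ on the other is an inducing eigenvector. So $S$ is a CS, and it is minimal by Proposition \ref{prop:small}.

$(\Rightarrow)$ By minimality, $S$ contains no twins and an inducing eigenvector $y$ has no zero entry on $S$. As $y\in W$, every trace has two or four elements. If $S$ is the only trace, twins of $G[S]$ are twins of $G$. The only graph on four vertices without twins is the path, and its reversal gives (i).

Otherwise we may assume that $\{1,2\}$ is a trace, so $y=(u,-u,v,-v)$. If $|u|=|v|$, then (ii) holds for the splitting by sign. Let $|u|\ne|v|$. The only possible traces are then $\{1,2\}$, $\{3,4\}$ and $S$, so $d_1=d_2$. Use the splitting $\{1,2\},\{3,4\}$. Adding the equations at $1$ and $2$ gives
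\[
(\delta_1-\delta_2)u=(\delta_3-\delta_4)v.
\]
The two coefficients have absolute value at most $2$. They have the same parity, because $\delta_1+\delta_2=\delta_3+\delta_4$. Since $u,v\neq0$ and $|u|\ne|v|$, both vanish. The bipartite graph between the pairs is therefore empty, complete, or a perfect matching, and (i) follows. \qed

\section{The Threshold between Six and Seven Vertices}\label{sec:threshold}

In this section, we first study the integer vectors $d$ for which $M(d)$ has an eigenvector in a given subspace. We then prove the two halves of the main theorem.

\subsection{Flat Sets}

Fix a graph $H$ on $S$, not necessarily connected, and write $L=L(H)$. For any subspace $W\subset\R^S$, let
\[
X(W)=\{d\in\R^S:\ M(d)\text{ has an eigenvector in }W\}.
\]
Call a subset of $\Z^S$ \emph{flat} if it is a finite union of sets $\Z^S\cap\mathcal A$, where each $\mathcal A$ is an affine subspace of $\R^S$. Replacing $\mathcal A$ by the affine hull of its integer points, we may assume that it is given by equations with integer coefficients. Flatness is preserved by finite unions, by intersection with affine subspaces, and by preimages under integer affine maps.

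\begin{lemma}\label{lem:line}
The set $X(W)$ is closed. For any $f,g\in\R^S$, its intersection with $f+\R g+\R\one$ is a finite union of affine subspaces.
\end{lemma}

\pf Write $W=\ker B$. The largest $M(d)$-invariant subspace of $W$ is $\bigcap_{j<|S|}\ker BM(d)^j$. As $M(d)$ is symmetric, $d\in X(W)$ if and only if this subspace is nonzero. This is the vanishing of finitely many minors, which are polynomials in $d$. Hence $X(W)$ is closed, and it either contains the line $f+\R g$ or meets it in finitely many points. Finally, $X(W)$ is invariant under adding multiples of $\one$. \qed

\begin{lemma}\label{lem:two}
If $W$ has a rational basis and $\dim W\le2$, then $X(W)\cap\Z^S$ is flat.
\end{lemma}

\pf For a fixed vector $y$, the equation $M(d)y=\lambda y$ is linear in $(d,\lambda)$. This settles $\dim W\le1$. Let $\dim W=2$, with a basis of integer vectors $b_1,b_2$.

The vectors $d$ with $M(d)W\subset W$ form an affine subspace, possibly empty, contained in $X(W)$. For any other $d\in X(W)\cap\Z^S$, the space $\{y\in W:M(d)y\in W\}$ is a proper rational subspace of $W$ containing an eigenvector. So there is an eigenvector
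\[
y=sb_1+tb_2,\qquad s,t\in\Z,\quad \gcd(s,t)=1.
\]
Its eigenvalue $\lambda$ is a rational algebraic integer, hence an integer. Write $y_i=\ell_i(s,t)$ and $(Ly)_i=h_i(s,t)$, where $\ell_i,h_i$ are integer linear forms independent of $d$. The equation at $i$ is
\begin{equation}\label{eq:two}
(\lambda-d_i)\,\ell_i(s,t)=h_i(s,t).
\end{equation}
We replace it by a finite choice of linear systems in $(d,\lambda,s,t)$.
\begin{itemize}
\item If $\ell_i$ is the zero form, then \eqref{eq:two} is already linear.
\item If $\ell_i$ is not the zero form and $h_i=\kappa\ell_i$, then \eqref{eq:two} says that $\lambda-d_i=\kappa$ or $\ell_i(s,t)=0$.
\item If $\ell_i,h_i$ are linearly independent, let $\Delta\ne0$ be their determinant. The integer $c=\ell_i(s,t)$ divides $h_i(s,t)$ by \eqref{eq:two}. So it divides $\Delta s$ and $\Delta t$, and hence $\Delta$. For each of the finitely many divisors $c$ of $\Delta$, take the system $\ell_i(s,t)=c$, $(\lambda-d_i)c=h_i(s,t)$.
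\end{itemize}
Thus all the tuples $(d,\lambda,s,t)$ in question lie in finitely many affine subspaces on which every equation \eqref{eq:two} holds. Discard those on which $(s,t)$ is identically zero. In each of the others, the points with $(s,t)\ne(0,0)$ are dense. Its projection to the $d$-coordinates is therefore an affine subspace contained in the closed set $X(W)$. \qed

\subsection{Critical Sets with at Most Six Vertices}

\begin{proposition}\label{prop:six}
Let $|S|\le6$, let $U\subset\R^S$ be spanned by $0$--$1$ vectors including $\one$, and let $W=U^\perp$. Then $C(H,U)=X(W)\cap U\cap\Z^S$ is flat.
\end{proposition}

\pf It suffices to cover $C(H,U)$ by finitely many flat subsets of $X(W)$. We use induction on $|S|$. For $|S|=1$ the set is empty.

We first dispose of eigenvectors with a zero entry. For $v\in S$, put $S'=S\setminus\{v\}$ and
\[
U'=U|_{S'}+\R\one_{N_{S'}(v)},\qquad d'=d|_{S'}+\one_{N_{S'}(v)}.
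\]
For $d\in U\cap\Z^S$, the matrix $M(d)$ has an eigenvector in $W$ vanishing at $v$ if and only if $d'\in C(H-v,U')$. By induction, these $d$ form a flat set. From now on, we need only cover the $d$ that have an eigenvector in $W$ without zero entries.

If $\dim U\le2$, apply Lemma \ref{lem:line}. If $\dim W\le2$, apply Lemma \ref{lem:two}. What remains is
\[
|S|=6,\qquad \dim U=\dim W=3,\qquad U=\spn(\one,\one_A,\one_B).
\]
The sets $A$ and $B$ cut $S$ into three or four nonempty cells, and the vectors of $U$ are constant on cells.

\smallskip
\emph{Case 1: three cells.} Here $U$ consists of all vectors that are constant on cells, and $W$ of all vectors with sum zero on each cell. So $\diag(d)W\subset W$ for $d\in U$. Every eigenvector of $M(d)$ in $W$ therefore lies in the rational subspace $W'=\{y\in W:Ly\in W\}$. If $W'=W$, then $W$ is invariant under $M(d)$ for all $d\in U$, and $U\subset X(W)$. Otherwise $\dim W'\le2$, and Lemma \ref{lem:two} applies to $W'$.

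\smallskip
\emph{Case 2: four cells.} Put $\sigma_C=1$ for the cells $A\cap B$ and $S\setminus(A\cup B)$, and $\sigma_C=-1$ for the other two. A vector lies in $W$ if and only if its vector of cell sums is a multiple of $\sigma$. The cell sizes are $3,1,1,1$ or $2,2,1,1$. There is a singleton cell, so an eigenvector without zero entries can be scaled to lie in the affine plane
\[
\Pi=\{y\in\R^S:\ y(C)=\sigma_C\text{ for every cell }C\}.
\]
For $y\in\Pi$, let $e(y)\in\R^S$ take the value $\sigma_C\cdot(Ly)(C)$ on each cell $C$. This is a rational affine function of $y$. If $d\in U$ and $M(d)y=\lambda y$, then summing over each cell gives $d=\lambda\one-e(y)$. Hence $y$ belongs to
\[
Y=\{y\in\Pi:\ Q_i(y)=0\text{ for all }i\},\qquad Q_i(y)=e_i(y)\,y_i-(Ly)_i.
\]
Conversely, $\R\one-e(y)\subset X(W)$ for every $y\in Y$. So it is enough to cover the integer points of $\R\one-e(Y)$.

On $\Pi$, the polynomials $Q_i$ sum to zero over each cell. Number the vertices so that the cells with more than one vertex are either $\{1,2,3\}$, or $\{1,3\}$ and $\{2,4\}$. Then $p=y_1$ and $q=y_2$ are coordinates on $\Pi$, and $Y$ is defined by two polynomials of degree at most two,
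\[
Q_1=e_1\,p-(Ly)_1,\qquad Q_2=e_2\,q-(Ly)_2.
\]

If both vanish identically, then $\R\one-e(Y)$ is an affine subspace, and we are done. If $Y$ lies in a finite union of lines, we are done by Lemma \ref{lem:line}. Two plane curves without a common component have finitely many common points. So, by the symmetry of the numbering, only one possibility remains: $Q_1$ has degree two and is irreducible over $\mathbb C$, and $Q_2$ is a constant multiple of $Q_1$, possibly zero. Let $\alpha p+\beta q\neq0$ be the linear part of $e_1$. The quadratic part of $Q_1$ is $p(\alpha p+\beta q)$.

We claim that $\beta\ne0$; in other words, $Y$ is not a parabola. Suppose that $\beta=0$. The quadratic part of $Q_2$ is divisible by $q$ and is a multiple of $\alpha p^2$. This forces $Q_2\equiv0$, so $e_2$ is constant. As $e_1$ is not constant, the vertices $1$ and $2$ lie in different cells, namely $\{1,3\}$ and $\{2,4\}$. Since $Q_4=-Q_2\equiv0$, neither $(Ly)_2$ nor $(Ly)_4$ depends on $p$. That is,
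\[
L_{21}=L_{23},\qquad L_{41}=L_{43}.
\]
Because $L$ is symmetric, $q$ has the same coefficient $L_{12}-L_{14}=L_{32}-L_{34}$ in $(Ly)_1$ and in $(Ly)_3$. Up to sign, $\beta$ is twice this coefficient, so the coefficient is zero. Then $Q_1$ is a quadratic polynomial in $p$ alone, which is reducible over $\mathbb C$. This contradiction proves the claim.

Therefore $p$ and $r=\alpha p+\beta q$ are rational coordinates on $\Pi$, and
\[
Q_1=(p-p_0)(r-r_0)-\gamma
\]
with $p_0,r_0,\gamma$ rational and $\gamma\ne0$. Consider the affine map $\Pi\to\R^S/\R\one$ induced by $e$. If it is not injective, its image lies in a line, and Lemma \ref{lem:line} applies. If it is injective, then for $d\in\R\one-e(y)$ the numbers $p$ and $r$ are fixed rational affine functions of the differences $d_i-d_j$. So there is a fixed positive integer $N$ such that $N(p-p_0)$ and $N(r-r_0)$ are integers whenever $d\in\Z^S$. For $y\in Y$ their product is $N^2\gamma\ne0$. Only finitely many $y$ are then possible, and each contributes the line $\R\one-e(y)\subset X(W)$. \qed

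\begin{theorem}\label{thm:six}
There is a finite list of degree rules with the following property. For every connected graph $G$ and every nonempty proper vertex subset $S$ with $|S|\le6$, the set $S$ is a CS if and only if it satisfies a rule of the list. It is an MPCS if and only if it satisfies a rule and none of its proper subsets does.
\end{theorem}

\pf There are finitely many patterns on at most six vertices. For each of them, Lemma \ref{lem:local} shows that $S$ is a CS exactly when $d\in C(H,U)$. By Proposition \ref{prop:six}, this is a finite disjunction of systems of integer linear equations. \qed

\medskip
In particular, one finite list decides the controllability of all connected networks with at most six followers, whatever the number of leaders.

\subsection{Critical Sets with at Least Seven Vertices}

The parabola that was excluded above appears with one more vertex. Let $k=7+j$ with $j\ge0$, let $S=\{1,\dots,k\}$, and let $J=\{6\}\cup\{8,\dots,k\}$. Join every vertex of $J$ to $1,3,4$, and join $7$ to $2,3,5$. For integers $a>j$ and $b,c\ge1$, form the connected graph $G_k(a,b,c)$ by adding
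\begin{itemize}
\item $a-j$ vertices with neighborhood $\{1,3,4\}$;
\item $b$ vertices with neighborhood $S\setminus\{2,3,5\}$;
\item $c$ vertices with neighborhood $S\setminus\{1,2\}$;
\item for each $i=8,\dots,k$, one vertex with neighborhood $\{2,i\}$ and one with neighborhood $S\setminus\{2,i\}$.
\end{itemize}
For $k=7$ the last item is empty and $G[S]$ is a tree.

\begin{proposition}\label{prop:seven}
The set $S$ is a CS of $G_k(a,b,c)$ if and only if
\begin{equation}\label{eq:parabola}
a=b+2\quad\text{and}\quad c=2ab.
\end{equation}
In that case the inducing eigenvector is unique up to a scalar, and $S$ is an MPCS.
\end{proposition}

\pf Put $u=y_1$, $v=y_3$ and $w=y(J)$. A vector $y$ lies in $W$ if and only if
\[
y_2=-u,\quad y_4=-u-v,\quad y_5=u-v,\quad y_7=v-w,\quad y_i=u\ \ (i\ge8).
\]
Then $y_6=w-ju$. The vertices in the last item of the construction add $j$ to the degree of every vertex of $S$. With $\mu=\lambda-j$, the equations on $S$ are
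\begin{align}
(1+a+b-\mu)\,u&=w,\label{e1}\\
-(1-\mu)\,u&=v-w,\label{e2}\\
(2+a+c-\mu)\,v&=v,\label{e3}\\
-(1+a+b+c-\mu)(u+v)&=w,\label{e4}\\
(1+c-\mu)(u-v)&=v-w,\label{e5}\\
(3+b+c-\mu)\,y_i&=0\qquad(i\ge6).\label{e6}
\end{align}

Suppose that $y\ne0$ solves them. Adding \eqref{e1} and \eqref{e2} gives $v=(a+b)u$. If $u=0$, then $v=w=0$ and $y=0$. So we may take $u=1$ and $v=a+b$. Summing \eqref{e6} over $i\ge6$ gives $(3+b+c-\mu)v=0$, whence $\mu=3+b+c$. Now \eqref{e3} gives $a=b+2$, \eqref{e1} gives $w=b-c$, and \eqref{e4} gives $w=-b(2b+3)$. Hence $c=2b(b+2)=2ab$, and
\begin{equation}\label{eq:vector}
y=\big(1,\ -1,\ 2b+2,\ -2b-3,\ -2b-1,\ -b(2b+3)-j,\ (b+2)(2b+1),\ 1,\dots,1\big).
\end{equation}

Conversely, assume \eqref{eq:parabola} and take these $y$ and $\mu$. Equations \eqref{e1}--\eqref{e4} and \eqref{e6} hold by the same computation, and both sides of \eqref{e5} equal $(b+2)(2b+1)$. The vector \eqref{eq:vector} has no zero entry and is the only solution up to a scalar, so $S$ is an MPCS. \qed

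\begin{theorem}\label{thm:main}
For an integer $k\ge2$, the following are equivalent. Each characterization is required to hold for all connected graphs and all proper vertex subsets with $k$ elements.
\begin{enumerate}
\item[(a)] $k\le6$.
\item[(b)] The CS with $k$ vertices are characterized by a finite list of degree rules.
\item[(c)] The CS with $k$ vertices are characterized by a counting formula.
\item[(d)] The MPCS with $k$ vertices are characterized by a counting formula.
\end{enumerate}
\end{theorem}

\pf Degree rules are counting formulas, so (b) implies (c). By Theorem \ref{thm:six}, (a) implies (b) and (d).

Let $k\ge7$ and suppose that (c) or (d) holds. By Lemma \ref{lem:presburger} and Proposition \ref{prop:seven}, the triples $(a,b,c)$ with $a>k-7$ and $b,c\ge1$ that satisfy \eqref{eq:parabola} form a set definable in Presburger arithmetic. So does its projection
\[
\{2b(b+2):\ b\ge\max(1,k-8)\}.
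\]
This set is infinite and has unbounded gaps. It is therefore not ultimately periodic, which is a contradiction. \qed

\section{Critical Sets of Arbitrary Size}\label{sec:large}

We now leave $|S|$ unrestricted and bound the size of the components of $G[S]$.

\subsection{Components with at Most Two Vertices}

\begin{theorem}\label{thm:matching}
For every $k$, there is a finite list of degree rules that characterizes the CS among the $k$-vertex sets $S$ for which $G[S]$ has maximum degree at most one.
\end{theorem}

\pf As in Theorem \ref{thm:six}, it suffices to show that $X(W)\cap\Z^S$ is flat when $H$ has maximum degree at most one. The matrix $M(d)$ is block diagonal, with blocks of order one and blocks
\[
\begin{pmatrix}D&-1\\-1&D+t\end{pmatrix},\qquad\text{whose eigenvalues are }D+\frac{t\pm\sqrt{t^2+4}}2 .
\]
For integers $D,t$, these are rational only when $t=0$. Let $d\in\Z^S$, and let $y\in W$ be an eigenvector of $M(d)$ with eigenvalue $\lambda$.

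Suppose that $\lambda$ is rational. On each component where $y$ is nonzero, it is proportional to $(1)$, $(1,1)$ or $(1,-1)$. There are finitely many possible families of such vectors. Consider the $d'$ for which all vectors of the given family are eigenvectors of $M(d')$ with a common eigenvalue. They form an affine subspace containing $d$. It lies in $X(W)$, because $y$ remains an eigenvector.

Suppose that $\lambda$ is irrational. The components where $y$ is nonzero are edges. Their blocks all have the minimal polynomial of $\lambda$ as characteristic polynomial. So these edges can be written as $u_hv_h$, with diagonal entries $D$ at all $u_h$ and $D+t$ at all $v_h$. Fix one of the finitely many possible families of oriented edges. Let $\mathcal A$ be the affine space of all real $d$ for which the diagonal has this form for some $D,t$, and let $\mathcal A_t$ be its slice with a given $t$. Put
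\[
Y_\theta=\spn_h\big(\one_{\{u_h\}}+\theta\one_{\{v_h\}}\big).
\]
If $\theta^2+t\theta=1$, then $M(d')$ acts on $Y_\theta$ as a scalar for every $d'\in\mathcal A_t$. Our vector $y$ lies in $Y_\theta$ for the root $\theta=D-\lambda$. The condition $Y_\theta\cap W\ne0$ is given by polynomial equations in $\theta$. If it holds for all $\theta$, then $\mathcal A\subset X(W)$. Otherwise it holds for finitely many $\theta$. Then only finitely many $t$ occur, and $\mathcal A_t\subset X(W)$ for each of them. \qed

\subsection{Components with Three Vertices}

\begin{theorem}\label{thm:universal}
From any polynomial $P\in\Z[x_1,\dots,x_n]$, $n\ge1$, one can construct a connected graph $G_0$, a vertex set $S$ and subsets $A_1,B_1,\dots,A_n,B_n\subset S$ with the following properties.
\begin{enumerate}
\item[(i)] Every component of $G_0[S]$ is a single vertex or a path with three vertices.
\item[(ii)] For $x,x'\in\N^n$, let $G(x,x')$ be obtained by adding $x_i'$ vertices with neighborhood $A_i$ and $x_i$ vertices with neighborhood $B_i$, for each $i$. Then $S$ is a CS of $G(x,x')$ if and only if
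\[
x=x'\quad\text{and}\quad P(x)=0.
\]
In that case the inducing eigenvector is unique up to a scalar, and $S$ is an MPCS.
\end{enumerate}
\end{theorem}

Evaluating a polynomial by a linear system whose coefficients are the variables is a standard device; compare \cite{Valiant}. Here the system must come from an unweighted Laplacian, and no unintended eigenvalue may produce a solution.

\medskip
\noindent\textbf{Construction}\quad Write $P=\sum_j\varepsilon_j\pi_j$, where $\varepsilon_j=\pm1$ and each $\pi_j$ is a possibly empty product of factors $x_i+1$. Repeated terms are allowed. By adding $(x_i+1)-(x_i+1)$, we may assume that every variable occurs.

\emph{Step 1: the graph on $S$.} Take an isolated vertex $o$, and an isolated vertex $t_j$ for each term. For each factor $x_i+1$ of each term, take a path $pqr$, called a \emph{multiplier of type $i$}. Add a disjoint mirror copy of this graph, and let $v\mapsto v^*$ exchange the two copies. The result is $H$, and $S$ is its vertex set. Let $A_i$ consist of the vertices $p,p^*$ of all multipliers of type $i$. Let $B_i$ be $S$ minus the vertices $r,r^*$ of these multipliers.

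\emph{Step 2: the checks.} If the multipliers of $\pi_j$ are $p_1q_1r_1,\dots,p_sq_sr_s$, call the pairs
\[
(o,p_1),\ (q_1,p_2),\ \dots,\ (q_s,t_j)
\]
\emph{links}. For $s=0$ the only link is $(o,t_j)$. Make a list, with repetitions, of the following sets and their mirror images:
\begin{itemize}
\item $\{v,v^*\}$ for each $v\in S$, and $\{u,v^*\}$ for each link $(u,v)$;
\item $O=\{t_j:\varepsilon_j=1\}\cup\{t_j^*:\varepsilon_j=-1\}$;
\item all $A_i$ and $B_i$, and $|S|$ copies of $S$.
\end{itemize}
The entries $C_1,\dots,C_R$ of the list are the \emph{checks}. For each check $C_h$, add two vertices $z_h,z_h^*$ with neighborhood $C_h$.

\emph{Step 3: the degrees.} Now $v$ and $v^*$ have the same degree for each $v\in S$. This degree is odd exactly when $v$ is an end of a path of $H$. By appending further checks $\{v,v^*\}$, we arrange for some large even $D$ that the degree is $D+1$ at all $p,p^*$, is $D-1$ at all $r,r^*$, and is $D$ on the rest of $S$. By appending one more copy of $S$ if necessary, which raises $D$ by two, we make the total number $R$ of checks even. The resulting graph is $G_0$. It is connected because $S$ is a check.

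\medskip
Put $\lambda_0=D+\sum_ix_i$. In $G(x,x')$, a multiplier of type $i$ and its mirror image satisfy
\begin{equation}\label{eq:degrees}
\deg p=\lambda_0+x_i'+1,\qquad \deg q=\lambda_0,\qquad \deg r=\lambda_0-x_i-1,
\end{equation}
and the isolated vertices of $H$ have degree $\lambda_0$. Define $\varphi\in\R^S$ by $\varphi_o=1$ and
\[
\varphi_v=\varphi_u\ \text{ for each link }(u,v),\qquad \varphi_q=(x_i+1)\varphi_p,\qquad\varphi_r=-\varphi_p,\qquad\varphi_{v^*}=-\varphi_v.
\]
This vector has no zero entry. Moreover $\varphi_{t_j}=\pi_j(x)$, so $\varphi(O)=P(x)$.

\begin{lemma}\label{lem:core}
Let $y\in\R^S$ be nonzero, with $y(C_h)=0$ for all $h$. Suppose that, with the degrees of $G(x,x')$,
\begin{equation}\label{eq:core}
(\deg v-\lambda)\,y_v=y(N_S(v))
\end{equation}
holds at $o$ and at all vertices of multipliers. Then $y=y_o\varphi$, $\lambda=\lambda_0$, $x=x'$ and $P(x)=0$.
\end{lemma}

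\pf The checks give $y_{v^*}=-y_v$ for all $v$, and $y_v=y_u$ for every link $(u,v)$. If $y_p=0$ in a multiplier, then \eqref{eq:core} at $p$ and $q$ gives $y_q=y_r=0$, whatever $\lambda$ is. Following the links, we see that $y_o=0$ would imply $y=0$. Hence $y_o\ne0$, and \eqref{eq:core} at $o$ gives $\lambda=\lambda_0$.

By \eqref{eq:degrees}, the equations of a multiplier of type $i$ become
\begin{equation}\label{eq:multiplier}
(x_i'+1)y_p=y_q,\qquad 0=y_p+y_r,\qquad -(x_i+1)y_r=y_q.
\end{equation}
The last two show that $y=y_o\varphi$. As $y_p\ne0$, the first then gives $x_i'=x_i$. Finally, $y(O)=0$ gives $P(x)=0$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:universal}}\quad Property (i) holds by construction. The traces of $S$ in $G(x,x')$ are exactly the checks. By Lemmas \ref{lem:local} and \ref{lem:core}, an inducing eigenvector is a multiple of $\varphi$ and forces $x=x'$ and $P(x)=0$. Conversely, under these conditions $\varphi$ has sum zero on every check. It satisfies \eqref{eq:multiplier} on every multiplier and its mirror image, and the equations at the isolated vertices of $H$ hold with $\lambda=\lambda_0$. So $\varphi$ is an inducing eigenvector. It has no zero entry, so $S$ is an MPCS. \qed

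\subsection{Undecidability}

In Theorem \ref{thm:universal}, most multiplicities are fixed. We now leave all of them free, so that the input is a pattern alone.

\begin{theorem}\label{thm:undecidable}
\begin{enumerate}
\item[(a)] No algorithm decides, for a given pattern, whether its vertex set is a CS in some realization.
\item[(b)] No algorithm decides, for a given pattern, whether its vertex set is an MPCS in some realization.
\item[(c)] For every recursively enumerable set $K$ of positive integers, there are a pattern and one of its traces $T$ with the following property. The values of $m_T$ in the realizations in which the vertex set of the pattern is an MPCS are exactly the elements of $K$.
\end{enumerate}
\end{theorem}

\pf Given $P$, construct $G_0$ and $S$ as above. In a realization of either pattern below, let $x_i'\ge1$ and $x_i\ge1$ be the multiplicities of $A_i$ and $B_i$.

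(a) Take the pattern whose graph is $G_0$ and whose traces are all $A_i$, $B_i$, $\{z_h\}$ and $\{z_h^*\}$. In any realization, the vertices of $S$ have the same degrees as in $G(x,x')$. The singleton traces force an inducing eigenvector of $V(G_0)$ to vanish at $z_h$ and $z_h^*$. The equations at these two vertices then say that $y(C_h)=0$. Hence $V(G_0)$ is a CS exactly when $S$ is a CS of $G(x,x')$. By Theorem \ref{thm:universal}, such a realization exists if and only if $P$ has a zero in positive integers. Apply Proposition \ref{prop:dprm}.

(b) and (c). Add two vertices $w,w^*$ to $G_0$. Join $w$ to $t_1$ and to all $z_h$, and join $w^*$ to $t_1^*$ and to all $z_h^*$. Let $\widehat S$ be the vertex set of this graph. Take as traces
\[
A_i,\qquad B_i,\qquad S,\qquad\{w,w^*\},\qquad\{z_h,z_h^*\}.
\]
By Proposition \ref{prop:dprm}, it suffices to show that a vector $x$ of positive integers occurs in a realization in which $\widehat S$ is an MPCS if and only if $P(x)=0$. For (c) we then take $T=B_1$.

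Let $y$ be an inducing eigenvector of $\widehat S$ in any realization, with eigenvalue $\lambda$. The traces give $y_{w^*}=-y_w$ and $y_{z_h^*}=-y_{z_h}$. Since $\deg z_h=\deg z_h^*$, adding the equations at these two vertices gives $y(C_h)=0$. The terms $y_{z_h}$ and $y_{z_h^*}$ cancel in the equation at each vertex of $C_h$. The vertices of $S\setminus\{t_1,t_1^*\}$ have their degrees from $G(x,x')$, increased by $m_S$. So Lemma \ref{lem:core} applies with $\lambda-m_S$ in place of $\lambda$. Writing $\lambda_1=\lambda_0+m_S$, we obtain
\begin{equation}\label{eq:alternative}
y|_S=0,\qquad\text{or}\qquad y_o\ne0,\ \ \lambda=\lambda_1,\ \ x=x',\ \ P(x)=0.
\end{equation}
If $\widehat S$ is an MPCS, the first alternative is impossible, so $P(x)=0$.

Conversely, let $P(x)=0$ and take $x'=x$. Let $g_1,\dots,g_R$ be the numbers $\pm1,\dots,\pm R/2$. If $m_S$ is large, we can choose the remaining positive multiplicities so that
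\[
\deg z_h=\lambda_1+g_h,\qquad\deg w=\lambda_1+1.
\]
Also $\deg t_1=\lambda_1+1$, because of the edge $t_1w$. Extend $\varphi$ by $\varphi_w=\varphi_{t_1}$ and $\varphi_{z_h}=\varphi_w/g_h$, with the opposite values at $w^*$ and $z_h^*$. All traces have sum zero. For the eigenvalue $\lambda_1$, the equations at $t_1$, $z_h$ and $w$ read
\[
\varphi_{t_1}=\varphi_w,\qquad g_h\varphi_{z_h}=\varphi(C_h)+\varphi_w,\qquad\varphi_w=\varphi_{t_1}+\sum_h\varphi_{z_h}.
\]
They hold because $\varphi(C_h)=0$ and $\sum_h1/g_h=0$. Their mirror images hold too, and the other equations hold as in Theorem \ref{thm:universal}. So we have an inducing eigenvector without zero entries on $\widehat S$.

It remains to prove minimality. Suppose that an inducing eigenvector $y$ has $y|_S=0$. The equation at $t_1$ gives $y_w=0$, and the equation at $z_h$ then gives $(\lambda_1+g_h-\lambda)y_{z_h}=0$. The $g_h$ are distinct, so at most one $y_{z_h}$ is nonzero. The equation at $w$ gives $\sum_hy_{z_h}=0$, so $y=0$, which is impossible. By \eqref{eq:alternative}, every inducing eigenvector has eigenvalue $\lambda_1$ and is nonzero at $o$. Any two are therefore proportional, and $\widehat S$ is an MPCS. \qed

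\medskip
Part (a) has a direct meaning for control. Regard the vertices of the pattern as followers and attach one leader to each trace. Duplicating a leader, that is, adding a new leader with the same neighbors, raises one multiplicity by one. So it is undecidable whether a given network is controllable under every duplication of its leaders.

Part (b) limits exhaustive search. There is no computable function $f$ such that every pattern of a $k$-vertex MPCS already belongs to an MPCS in a graph with at most $f(k)$ vertices. Otherwise, testing those finitely many graphs would decide (b).

\subsection{Minimum Number of Leaders}

The same equations govern the quantity $n_l$ that MPCS were introduced to compute.

\begin{proposition}\label{prop:leaders}
Suppose that $\overline S$ is an independent set, every trace has multiplicity at least two, and $S$ itself is a trace with $m_S>|S|$. Suppose also that $S$ has at most one inducing eigenvector up to a scalar. Let $\rho_s$ be the rank of $\{\one_T:T\in\mathcal T,\ |T|=s\}$. Then
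\[
n_l(G)=|\overline S|-\sum_s\rho_s+\begin{cases}1,&\text{if $S$ is a CS},\\0,&\text{otherwise}.\end{cases}
\]
\end{proposition}

\pf Let $Z_s$ be the set of vertices of degree $s$ in $\overline S$. The vectors $y$ supported on $Z_s$ with $\sum_zy_z\one_{N_S(z)}=0$ satisfy $L(G)y=sy$. They form a space of dimension $|Z_s|-\rho_s$. So a controlling leader set has at least this many vertices in $Z_s$. If $S$ is a CS, it also has a vertex in $S$. This proves the lower bound.

For the upper bound, choose $I_s\subset Z_s$ with $\rho_s$ vertices whose neighborhoods have linearly independent indicator vectors. Make all vertices of $\overline S\setminus\bigcup_sI_s$ leaders. If $S$ is a CS, add one vertex from the support of its inducing eigenvector.

Suppose that an eigenvector $y$ vanishes on these leaders. By the last choice, it does not vanish on all of $\overline S$. Every trace is the neighborhood of a leader in $\overline S$, so $y(T)=0$ for all $T\in\mathcal T$. Thus $(\deg z-\lambda)y_z=0$ for all $z\in\overline S$. It follows that $\lambda=s$ for some $s\le|S|$, and that $y|_{\overline S}$ is supported on $I_s$. The equations on $S$ are
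\[
(M(d)-sI)\,y|_S=\sum_{z\in I_s}y_z\one_{N_S(z)}.
\]
The right side is orthogonal to $y|_S$. The matrix $M(d)-sI$ is positive definite, since all $d_i>|S|$. So $y|_S=0$, and the right side vanishes. This contradicts the choice of $I_s$. \qed

\medskip
All graphs $G(x,x')$ constructed for Theorem \ref{thm:universal} satisfy these hypotheses and have the same traces. This gives the following theorem.

\begin{theorem}\label{thm:leaders}
For every integer polynomial $P$ and the graphs $G(x,x')$ constructed from it, there is a computable constant $c_P$ such that
\[
n_l\big(G(x,x)\big)=c_P+2\sum_{i=1}^nx_i+\begin{cases}1,&P(x)=0,\\0,&P(x)\ne0,\end{cases}\qquad x\in\N^n.
\]
\end{theorem}

\section{Examples and Discussion}\label{sec:examples}

\subsection{Four Followers}

By Proposition \ref{prop:small}, the pattern alone decides whether a set with at most three vertices is critical. With four vertices, degree equations become necessary. Let $S=\{1,2,3,4\}$ be independent, with traces $\{1,3\}$, $\{1,4\}$, $\{2,3\}$ and $\{2,4\}$. Then $W$ is spanned by $(1,1,-1,-1)$. So $S$ is an MPCS exactly when $d_1=d_2=d_3=d_4$, which is case (ii) of Theorem \ref{thm:four}.

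\subsection{Seven Followers}

Take $S$ as the follower set of $G_7(a,b,c)$. By Proposition \ref{prop:seven}, the network is controllable except at the points of a parabola. Table \ref{tab:seven} lists the first three exceptions.

\begin{table}[h]
\centering
\caption{The first uncontrollable networks $G_7(a,b,c)$}
\label{tab:seven}
\begin{tabular}{cccl}
\toprule
$(a,b,c)$ & $|V|$ & $\lambda$ & inducing eigenvector on $S$\\
\midrule
$(3,1,6)$ & $17$ & $10$ & $(1,-1,4,-5,-3,-5,9)$\\
$(4,2,16)$ & $29$ & $21$ & $(1,-1,6,-7,-5,-14,20)$\\
$(5,3,30)$ & $45$ & $36$ & $(1,-1,8,-9,-7,-27,35)$\\
\bottomrule
\end{tabular}
\end{table}

Now add eight vertices adjacent to all of $S$. This shifts $\lambda$ by eight and leaves the inducing eigenvectors unchanged. The four traces have different sizes. For $a,b,c\ge2$, Proposition \ref{prop:leaders} gives $n_l=a+b+c+5$ when \eqref{eq:parabola} holds, and $n_l=a+b+c+4$ otherwise.

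\subsection{Scope of the Negative Results}

Controllability of any single network is still decided by Kalman's rank test. Theorem \ref{thm:main} says that, from seven followers on, this test cannot be replaced by adjacency and linear counting. Theorem \ref{thm:undecidable} concerns questions about all realizations of a pattern at once.

The negative results need pairs of vertices with many common neighbors. Every trace of an MPCS has at least two elements. So in graphs without a subgraph $K_{2,t}$, for a fixed $t$, all its multiplicities are less than $t$. For each $k$, the MPCS of these graphs then have only finitely many patterns and outer degree vectors. This covers graphs of bounded degree and the trees studied in \cite{Dai,DaiDistant}.

\section{Conclusion}\label{sec:conclusion}

We determined how far the MPCS of general connected unweighted graphs can be classified by size. Up to three vertices, the local pattern was known to be enough. For four, five and six vertices, finitely many patterns with linear degree equations suffice. From seven vertices on, no counting formula works. Without a bound on the size, MPCS encode all Diophantine equations, and the patterns that can occur are not recognizable by any algorithm.

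Two questions remain. One is to tabulate the finite lists for five and six vertices. The other is to find the least size of a pattern for which the set of multiplicities in Theorem \ref{thm:undecidable}(c) can be undecidable; by Theorem \ref{thm:six}, it is at least seven.

\end{document}
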